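# NEAR-OPTIMAL SCHEDULING OF UNRELATED PARALLEL MACHINES WITH FEW PREEMPTIONS

Claude

*Autonomous unpublished manuscript*

A set of $n$ jobs is to be processed on $m$ unrelated parallel machines, and processing may be interrupted. The aim is to bring the maximum completion time within a factor $1+\varepsilon$ of the preemptive optimum, where $0<\varepsilon\le1$, while using few preemptions. A randomized heuristic is given which first divides the work by linear programming and then steers a random matching of jobs to machines. It is proved to make $O(m\varepsilon^{-2/3}\log^{1/3}(2/\varepsilon))$ preemptions, whatever the value of $n$, in expected time polynomial in the size of the data and in $1/\varepsilon$. The same bound holds for open shops, with the number of operations in place of $m$. An example shows that $\Omega(m\varepsilon^{-1/2})$ preemptions can be necessary when $\varepsilon$ is small and $m\ge1/\varepsilon$. The exact exponent is not determined.

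## 1. Introduction

This paper is concerned with the following problem. There are $n$ jobs, all available at time zero, and $m$ unrelated parallel machines. Job $j$ has a positive rational *processing time* $p_{ij}$ on machine $i$, so that $t$ units of time on that machine complete a fraction $t/p_{ij}$ of the job. No machine may handle two jobs at once, and no job may be on two machines at once. A *piece* is a maximal interval during which one job stays on one machine, and the number of *preemptions* is the number of pieces minus $n$. Let $C^*_{\max}$ be the least maximum completion time when preemption is unlimited. We ask how many preemptions are needed to finish by time $(1+\varepsilon)C^*_{\max}$.

Optimal schedules need at most $m-1$ preemptions on identical machines [16] and $2(m-1)$ on uniform machines [7]. For unrelated machines, Lawler and Labetoulle [12] combine a linear program with the open shop algorithm of Gonzalez and Sahni [6] to obtain an optimal schedule with $O(m^2)$ preemptions. Gonzalez et al. [5] show that two suffice when $m=2$. Lenstra and Vakhania [13] prove that the problem becomes NP-hard if the work of each job on each machine must form a single piece. At the other extreme, forbidding preemption costs a factor of at most 4 [14], and Correa et al. [4] show that this factor cannot be reduced.

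Potts [17] counts basic variables to show that, in a linear relaxation, all but $m-1$ jobs can be placed whole on one machine. As he points out, his relaxation lets a job run on several machines simultaneously. A similar count applies when this is forbidden, so only $O(m)$ jobs need be divided. The difficulty lies in timing their parts so that they do not overlap.

We know of no published analysis of the range between the two extremes. The obvious approach is to cut time into slots of length about $\varepsilon C^*_{\max}$ and to use one matching of jobs to machines in each. Even where its rounding errors can be absorbed, this may interrupt every machine in every slot, giving order $m/\varepsilon$ preemptions. We show that the exponent of $1/\varepsilon$ can always be reduced to $2/3$, apart from a logarithmic factor.

Several known ideas are used. Product distributions on matchings with prescribed marginals are studied by Kahn and Kayll [11] and computed by Singh and Vishnoi [18]. Lemma 1 is a form of an identity of Heilmann and Lieb [8]. Unwinding alternating paths, and encoding them by complementary matchings, are due to Jerrum and Sinclair [9], and Lemma 3 is close to an inequality of Jerrum et al. [10]. The recursion behind Lemma 4 is the one used for correlation decay in [2]. Bounding discrepancies by keeping their distribution stationary is an idea from vector balancing [15]. As we recall, densities on a cube with small Fisher information have also been used in that subject. The jump rule resembles that of the sampler in [3], and spreading a flow over a quadrant by a Pólya urn is a standard device.

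Section 2 describes the heuristic and reduces its analysis to a statement about bipartite matchings. Section 3 gives the procedure that generates the matchings and discusses its computational requirements. Section 4 bounds the number of changes that it makes and presents the lower bound. Section 5 contains concluding remarks.

## 2. The heuristic

Let $t_{ij}$ be the time that machine $i$ spends on job $j$. The linear program of [12], whose optimal value is $C^*_{\max}$, is to minimize $C$ over $t_{ij}\ge0$ subject to

$$\sum_j t_{ij}\le C\quad(i=1,\ldots,m),\tag{1}$$
$$\sum_i t_{ij}\le C\quad(j=1,\ldots,n),\tag{2}$$
$$\sum_i t_{ij}/p_{ij}=1\quad(j=1,\ldots,n).\tag{3}$$

Take an optimal basic solution. By (1), at most $m$ of the constraints (2) are tight. Since $C>0$, at most $n+2m-1$ of the $t_{ij}$ are positive. The jobs that use two or more machines therefore account for at most $4m-2$ positive variables. On each machine, merge the undivided jobs into one composite job, whose members will be run in succession. Interrupting a composite job interrupts at most one of its members.

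We now have an open shop with $r\le5m$ *operations*, in which every job and every machine has load at most $L_0=C^*_{\max}$. The operations are the edges of a bipartite graph, and at each instant a schedule uses a matching of this graph. It is enough to schedule the open shop in few pieces.

A matching *misses* a set of vertices if it covers none of them. A *move* changes a matching in one of three ways: it deletes an edge, it adds an edge, or it performs a *slide from* a missed vertex $w$, adding an edge $wz$ and deleting the edge that covered $z$. A move starts at most one piece. The following is proved in Sections 3 and 4.

**Proposition 1.** *Let $G$ be a bipartite graph with $k$ edges and let $0<\eta\le1/20$. Suppose that positive numbers $x_e$ on the edges sum to $1-\eta$ at every vertex. Then there is a sequence of matchings, with durations totalling 1, such that*

(i) *each edge $e$ is used for time at most $2x_e$;*

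(ii) *each vertex is missed for time at most $2\eta$;*

(iii) *the sequence is generated by $O(k\eta^{-2/3}\log^{1/3}(1/\eta))$ moves.*

*For rational data, it can be found in expected time polynomial in their size, in $1/\eta$ and in $1/\min_e x_e$.*

The second stage of the heuristic works in rounds. Put $\eta_\nu=(3/2)^\nu\varepsilon/72$, and let $T$ be the first index with $\eta_T>1/20$. Round $\nu$ ($\nu=0,\ldots,T-1$) begins with all remaining loads at most $L=L_\nu$. Write $\eta=\eta_\nu$.

Give each unfinished operation a weight equal to its remaining time plus $\eta L/r$. Take two copies of the graph of these operations. Join each vertex to its copy by an edge whose weight brings the total at that vertex to $(1+2\eta)L$. The resulting graph is bipartite and has at most $4r$ edges. Scaling the weights to sum to $1-\eta$ at each vertex gives numbers $x_e\ge\eta/(2r)$.

Apply Proposition 1 and stretch the sequence to length $D_\nu=(1+2\eta)L/2$. Each operation is processed, until it is finished, whenever its edge in the first copy is used. By (i), no edge is used for longer than its weight. By (ii), the weight left at any vertex is at most

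$$L_{\nu+1}=2D_\nu-(1-2\eta)D_\nu=(1+2\eta)^2L_\nu/2.\tag{4}$$

After the last round, the remaining operations are scheduled without interruption, one being started whenever its job and machine are both free. This takes time at most $2L_T$, since the last operation waits only while its job or its machine is busy (see [1]). We call the whole method, which consists of linear programming and steering, heuristic LPS.

**Theorem 1.** *For rational $0<\varepsilon\le1$, heuristic LPS gives $C^{\rm LPS}_{\max}\le(1+\varepsilon)C^*_{\max}$ with*
$$O\big(m\,\varepsilon^{-2/3}\log^{1/3}(2/\varepsilon)\big)$$
*preemptions. Its expected running time is polynomial in the size of the data and in $1/\varepsilon$. The same holds for a preemptive open shop with $r$ operations, with $r$ in place of $m$.*

**Proof.** Since $\sum_{\nu<T}\eta_\nu\le3/20$, it follows from (4) that $L_\nu\le2^{1-\nu}L_0$ for $\nu\le T$. In particular, $L_T\le2(2/3)^TL_0\le40\eta_0L_0$. Also, $D_\nu+L_{\nu+1}-L_\nu\le4\eta_\nu L_\nu$. The length of the schedule is therefore at most

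$$\sum_{\nu<T}D_\nu+2L_T\le L_0+4\sum_{\nu<T}\eta_\nu L_\nu+L_T\le(1+32\eta_0+40\eta_0)L_0=(1+\varepsilon)L_0.$$

Round $\nu$ creates $O(r\eta_\nu^{-2/3}\log^{1/3}(1/\eta_\nu))$ pieces, and these bounds decrease geometrically. The final step creates at most $r$ more. There are $O(\log(2/\varepsilon))$ rounds, each taking polynomial expected time. For an open shop, take $L_0$ to be the largest load, which is a lower bound on the optimum. □

## 3. Steering a random matching

Let $G$, $x$ and $\eta$ be as in Proposition 1, and let $U$ and $V$ be the sides of $G$. The point $x$ is interior to the matching polytope. Hence there are weights $\gamma_e>0$ such that the distribution on matchings

$$\pi(X)\propto\gamma(X)=\prod_{e\in X}\gamma_e$$

contains each edge $e$ with probability $x_e$ [11, 18]. It then misses each vertex with probability $\eta$. Let $Z(S)$ be the probability that it misses the set $S$, and write $S+w$ for $S\cup\{w\}$.

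If $M$ and $W$ are matchings, the components of $M\triangle W$ are paths and cycles. A vertex on none of its edges counts as a path of length zero. *Exchanging* the edges of a component between $M$ and $W$ preserves $\pi(M)\pi(W)$, and is its own inverse.

**Lemma 1.** *Let $w\in U\setminus S$ and $y\in V\setminus S$. Draw $M$ and $W$ independently from $\pi$, conditioned to miss $S+w+y$ and $S$ respectively. Then $w$ and $y$ lie in different components of $M\triangle W$ with probability*
$$\frac{Z(S+w)\,Z(S+y)}{Z(S)\,Z(S+w+y)}.\tag{5}$$

**Proof.** If the components differ, exchanging that of $y$ gives a pair $(M',W')$ in which $M'$ misses $S+w$ and $W'$ misses $S+y$. Conversely, in any such pair the path from $y$ enters $U$ by edges of $M'$, so it avoids $w$. The exchange is thus a bijection. □

For an edge $e=uv$ we obtain $Z(\{u,v\})\ge\eta^2$. Since $x_e=\gamma_eZ(\{u,v\})$,

$$x_e\le\gamma_e\le x_e/\eta^2,\qquad 1+\sum_{e\ni w}\gamma_e\le\eta^{-2}.\tag{6}$$

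For $w\notin S$, the identity $Z(S)=Z(S+w)+\sum_{z\notin S}\gamma_{wz}Z(S+w+z)$ now gives

$$Z(S+w)/Z(S)\ge\eta^2.\tag{7}$$

There are $d\le3k$ quantities to control, one for each edge or vertex $g$. Let $E_g$ be the event that the matching contains $g$, if $g$ is an edge, or misses $g$, if $g$ is a vertex. Put

$$f_g(X)=\mathbf 1[X\in E_g]/\pi(E_g)-1.$$

For each $g$ we define a *route*, which is a random sequence of moves leading from the distribution $\pi(\cdot\mid E_g)$ to the distribution $\pi$.

For a vertex $u$, draw $M$ from $\pi(\cdot\mid E_u)$ and draw $W$ independently from $\pi$. Let $P$ be the path of $M\triangle W$ that starts at $u$. Transform $M$ into $M\triangle P$ by successive slides along $P$, followed by one addition if $P$ has odd length. We call this *unwinding* $P$.

For an edge $e=uv$ with $u\in U$, draw a matching from $\pi(\cdot\mid E_e)$ and delete $e$. The result $M$ has distribution $\pi$ conditioned to miss $u$ and $v$. Draw $W$ independently from $\pi$, and let $P$ and $Q$ be the paths of $M\triangle W$ that start at $u$ and $v$. They may be one path read from its two ends, in which case we write $P=Q$.

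Let $P_i$ and $Q_j$ be their initial segments with $2i$ and $2j$ edges. We call $(i,j)$ a *stage* if both segments exist and have no common vertex. The matching at that stage is $M\triangle P_i\triangle Q_j$. It misses the last vertices of the two segments, which we call the *tips*.

The route starts at stage $(0,0)$. From $(i,j)$ it proposes $(i+1,j)$ with probability $(i+1)/(i+j+2)$, and otherwise proposes $(i,j+1)$. If the proposal is a stage, the route goes there by one slide. By induction, any given stage $(i,j)$ is visited with probability $1/(i+j+1)$. At the first proposal that is not a stage, the route finishes as follows.

- If $P=Q$, the tips are joined by an edge of $W$, which is added.
- If $P\ne Q$, the path on which the proposal failed is completed, by at most one addition. The rest of the other path is then unwound.

In both kinds of route the final matching has distribution $\pi$. Indeed, exchanging the paths maps the pairs in which $M$ misses the starting vertices bijectively onto those in which $W$ misses them.

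Let $F_g(X,Y)$ be the expected number of moves from $X$ to $Y$ in the route for $g$, and put $J_g(X,Y)=F_g(X,Y)-F_g(Y,X)$. Conservation of flow gives

$$\sum_YJ_g(X,Y)=\pi(X)f_g(X).\tag{8}$$

The cost of the routes is measured by

$$K=\sum_{X,Y}\Big(\sum_gF_g(X,Y)^2\Big)^{1/2}.\tag{9}$$

Routes that share a move thus pay only the Euclidean norm of their flows. This is the source of the saving.

We now describe the steering procedure. Its state is a matching $X$ together with a vector $\psi\in(-1,1)^d$ that records the accumulated errors. Let $\phi(y)=\frac{15}{16}(1-y^2)^2$ for $|y|\le1$, with $\phi=0$ elsewhere, and put

$$\Phi(\psi)=\prod_g\phi(\psi_g),\qquad s_g=-\frac{\phi'(\psi_g)}{\phi(\psi_g)}=\frac{4\psi_g}{1-\psi_g^2}.$$

Under the density $\Phi$, the $s_g$ are independent with mean 0 and variance 10. The initial state has distribution $\pi(X)\Phi(\psi)$. For a small $\tau$ such that $2/\tau$ is an integer, the following step is performed $2/\tau$ times. First, move from $X$ to $Y$ with probability

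$$\frac{\tau}{\pi(X)}\max\Big\{0,\sum_gs_gJ_g(X,Y)\Big\},\tag{10}$$

staying at $X$ with the remaining probability. Then hold the resulting matching $X'$ for time $\tau$, and add $\tau f(X')$ to $\psi$. The run is abandoned if the numbers (10) sum to more than 1 or if $\psi$ leaves the cube.

In a completed run each $\psi_g$ changes by less than 2, so $E_g$ holds for time at most $4\pi(E_g)$. Halving all durations gives (i) and (ii) of Proposition 1.

**Lemma 2.** *Suppose that $|f_g(X)|\le A$ and $\sum_Y|J_g(X,Y)|\le A\pi(X)$ for all $g$ and $X$. There is an absolute constant $c>0$ such that, if $\tau\le c/(Ad)^2$, then with probability at least $2/5$ the run is completed with at most $13K$ moves.*

**Proof.** Consider one step from a state with distribution $\pi\Phi$. Let $\sigma$ be the sum of the numbers (10). Then $\sigma\le\tau A\sum_g|s_g|$, so $\mathbb E\sigma^2\le10(\tau Ad)^2$.

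First apply (10) formally, even where $\sigma>1$. By (8) and the antisymmetry of $J_g$, the density after the move is

$$\pi(X)\Phi(\psi)\Big(1-\tau\sum_gs_gf_g(X)\Big)=\pi(X)\big(\Phi(\psi)+\tau f(X)\cdot\nabla\Phi(\psi)\big).\tag{11}$$

Abandoning the run where $\sigma>1$ alters this by at most $2\mathbb E\sigma^2$ in $L^1$. The gradient of $\Phi$ is Lipschitz on $\mathbb R^d$, and the $L^1$ norms of its second partial derivatives are bounded by an absolute constant. By Taylor's formula, (11) is therefore within $O((\tau Ad)^2)$ in $L^1$ of $\pi(X)\Phi(\psi+\tau f(X))$. The update of $\psi$ carries this last density exactly to $\pi\Phi$.

Consequently, by altering the outcome of each step with probability $O((\tau Ad)^2)$, we obtain a sequence of states that all have distribution $\pi\Phi$. For small $c$, it coincides with a completed run with probability at least $9/10$. In this sequence the expected number of moves made by (10) in one step is at most

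$$\frac\tau2\sum_{X,Y}\mathbb E\Big|\sum_gs_gJ_g(X,Y)\Big|\le\frac{\tau\sqrt{10}}2\sum_{X,Y}\Big(\sum_gJ_g(X,Y)^2\Big)^{1/2}\le\tau\sqrt{10}\,K.$$

By Markov's inequality, the total exceeds $13K$ with probability less than $1/2$. □

We turn to the computational requirements. Here "polynomial" refers to the parameters in Proposition 1 and to $1/\delta$, where $\delta$ is an error tolerance.

Jerrum and Sinclair [9] show that, for given edge weights, a matching can be sampled to within total variation distance $\delta$ of the product distribution in time polynomial in the size of the data, the largest weight and $\log(1/\delta)$. The vector $\ln\gamma$ minimizes the convex function

$$\Psi(\lambda)=\ln\sum_X\exp\Big(\sum_{e\in X}\lambda_e\Big)-\sum_ex_e\lambda_e,$$

and lies in the box given by (6). The gradient of $\Psi$ is the vector of edge marginals minus $x$, which can be estimated by sampling. The projected gradient method therefore finds, with high probability, a point with $\Psi(\lambda)-\min\Psi\le\delta^2$ in polynomial time. This difference is the relative entropy of $\pi$ with respect to the distribution defined by $\lambda$. By Pinsker's inequality, we can thus sample from $\pi$ to within $O(\delta)$. In particular, we can estimate each $Z(\{u,v\})$, and hence each $\gamma_e$.

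Next consider $F_e(X,Y)/\pi(X)$ for $e=uv$. The initial deletion contributes $1/x_e$ if $Y$ is obtained from $X$ by deleting $e$. For any later matching $X$ on the route, the multiset $M+W-X$ consists of a matching $W^\circ$ and a set $B$ of at most two edges. We take $B$ to consist of the last edges of those unwound segments that have positive even length. Then

$$\pi(M)\pi(W)=\pi(X)\pi(W^\circ)\gamma(B).$$

The triple $(X,W^\circ,B)$ determines $(M,W)$. Its union reveals $P$ and $Q$, whose edges alternate beginning with $W$, and elsewhere $M$ agrees with $X$. The rest of $F_e(X,Y)/\pi(X)$ is therefore

$$\frac1{Z(\{u,v\})}\,\mathbb E_{W^\circ\sim\pi}\sum_{|B|\le2}\gamma(B)\,\chi(X,Y,W^\circ,B).$$

Here $\chi$ is the probability that the route of the recovered pair moves from $X$ to $Y$, and is zero if the triple arises from no pair. It is computable in polynomial time, and by (6) the sum is polynomially bounded. Vertex routes are treated in the same way.

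There are at most $k$ moves from any matching, and by (6) each changes $\pi$ by at most a polynomial factor. Hence $A$ can be taken polynomial, and sampling gives every $J_g(X,Y)/\pi(X)$ that is needed to within $\delta$. These errors alter a step with probability $O(\tau\delta kd+(\tau Ad)^2)$. The digits of the initial $\psi$ are generated as required, and with high probability polynomially many suffice.

For suitable inverse polynomial $\tau$ and $\delta$, a run therefore takes polynomial time and succeeds with probability at least $1/4$. We check the output and repeat if necessary. To prove Proposition 1, it remains only to bound $K$.

## 4. Analysis of the number of preemptions

The first estimate limits the flow through a matching when one path is being unwound.

**Lemma 3.** *Let $u$ be a vertex, and let $R$ be empty or consist of one vertex on the other side. Fix a matching $X$ and a vertex $w$. Consider the pairs $(M,W)$ such that $M$ misses $u$, $W$ misses $R$, and the path of $M\triangle W$ from $u$ has an initial segment $P'$ of even length that ends at $w$ and satisfies $M\triangle P'=X$. Over these pairs,*
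$$\sum\pi(M)\pi(W)\le2\pi(X)Z(R+u)/\eta.$$

**Proof.** Lemma 1 gives $\eta Z(R)\le Z(R+u)$. If $w=u$, the sum is at most $\pi(X)Z(R)$, and we are done.

Otherwise, add to $G$ a twin $\hat w$ of $w$, with the same neighbours and edge weights. Extend $\pi$ to the matchings of the new graph, keeping the old normalizing constant. Form $W^*=W\triangle P'$, attaching the last edge of $P'$ to $\hat w$. Then $W^*$ is a matching that covers $\hat w$ and misses $R+u$, and $\pi(M)\pi(W)=\pi(X)\pi(W^*)$. We recover $P'$ by following $W^*\triangle X$ from $\hat w$. It therefore suffices to show that the total weight $H$ of all matchings that cover $\hat w$ and miss $R+u$ is at most $2Z(R+u)/\eta$.

Pair such a matching $W^*$ with any matching $N$ of $G$ that misses $w$. These pairs have total weight $\eta H$. Exchange the path of $W^*\triangle N$ that starts at $\hat w$. This path enters the side of $w$ by edges of $N$, and the other side by edges of $W^*$. Hence it avoids both $w$ and $R$. After identifying $\hat w$ with $w$, we obtain two matchings of $G$, and they determine the original pair.

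If the path ends at $u$, then the first of these matchings misses $R$ and the second misses $u$. Otherwise, the first misses $R+u$. Thus $\eta H\le\eta Z(R)+Z(R+u)\le2Z(R+u)$. □

Now fix an edge $e=uv$. At a stage $(i,j)$, let $w$ and $y$ be the tips of $P_i$ and $Q_j$, and let $S$ be the set of all other vertices of these segments. Given the two segments, the remaining parts of $M$ and $W$ are independent. They have distribution $\pi$ conditioned to miss $S+w+y$ and $S$ respectively. The conditional probability that $W$ misses $y$, so that $Q$ ends there, is

$$h_{ij}=Z(S+y)/Z(S).$$

Sums over $j$ below include only those $j$ for which $(i,j)$ is a stage. Put $\Lambda=\ln(1+\eta^{-2})$.

**Lemma 4.** *For each $i$, $\ \mathbb E\sum_j1/h_{ij}\le44\Lambda\eta^{-2}$.*

**Proof.** Condition on the existence and the value of $P_i$, and write $h_j=h_{ij}$. Every vertex of $P_i$ in $V$ is covered by $M$, so $(i,0)$ is a stage. We reveal $Q$ two edges at a time. At stage $(i,j)$ there are four possibilities:

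(a) $W$ misses $y$;

(b) $W$ contains $yw$;

(c) $W$ contains $yz$ with $z\ne w$, and $M$ misses $z$;

(d) $W$ contains $yz$ with $z\ne w$, and $M$ contains an edge $zy'$.

Only in case (d) is $(i,j+1)$ a stage. Let $N_j$ be the conditional probability at stage $(i,j)$ that $P\ne Q$. It is given by (5), so (7) yields

$$N_j\ge h_j\ge\eta^2.\tag{12}$$

Setting $N_{j+1}=1$ in cases (a) and (c), and $N_{j+1}=0$ in case (b), makes $(N_j)$ a martingale.

Fix $z$ and $y'$, and put $S'=S+y+z$. The probability of outcome (d) with these vertices equals the probability of outcome (c) with this $z$, multiplied by

$$\gamma_{zy'}\,\frac{Z(S'+w+y')}{Z(S'+w)}=\gamma_{zy'}\,\frac{h_{j+1}}{N_{j+1}}.$$

Summing over $z$ and $y'$ and using (6), we find that, conditionally on stage $(i,j)$,

$$\mathbb E\big[\mathbf 1_{\rm(d)}\,N_{j+1}/h_{j+1}\big]\le\eta^{-2}\Pr({\rm c}).\tag{13}$$

In case (d), (12) also gives

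$$\frac1{h_{j+1}}\le\frac{2N_{j+1}}{N_jh_{j+1}}+\eta^{-2}\,\mathbf 1[N_{j+1}<N_j/2].\tag{14}$$

Define $\rho_j=(N_{j+1}+\eta^2)/(N_j+\eta^2)$ and $\Delta_j=\rho_j-1-\ln\rho_j\ge0$. Each $\rho_j$ has conditional mean 1 and the logarithms telescope, so $\mathbb E\sum_j\Delta_j\le\Lambda$.

If $N_{j+1}<N_j/2$, then $\rho_j\le3/4$ by (12), and $\Delta_j>1/27$. In case (c), which occurs at most once, we have $\rho_j\ge1/(2N_j)$ and $\Delta_j\ge\rho_j/2-1$, whence $1/N_j\le4(\Delta_j+1)$. Combining these facts with (12), (13) and (14),

$$\mathbb E\sum_j1/h_j\le\eta^{-2}\big(1+8(\Lambda+1)+27\Lambda\big)\le44\Lambda\eta^{-2}.\qquad\square$$

**Proof of Proposition 1.** Let $\ell=\lceil(\Lambda/\eta^2)^{1/3}\rceil$. By Section 3, it suffices to prove that $K=O(k\ell)$.

Set aside all additions and deletions, and all slides between stages that start from a stage with $i+j<\ell$. There are at most $\ell+3$ such moves in an edge route, and at most one in a vertex route. By the triangle inequality, they contribute $O(k\ell)$ to (9).

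Let $T_g(X,w)$ be the expected number of remaining slides in the route for $g$ that are made from vertex $w$ in matching $X$. Put

$$\mathcal E_g=\sum_{X,w}T_g(X,w)^2/\pi(X).$$

Each vertex is missed with probability $\eta$, so the sum of $\pi(X)$ over all slides $(X,Y)$ is at most $2\eta k$. The Cauchy–Schwarz inequality therefore gives

$$K\le O(k\ell)+\Big(2\eta k\sum_g\mathcal E_g\Big)^{1/2}.\tag{15}$$

For a vertex $u$, Lemma 3 with $R=\emptyset$ gives $T_u(X,w)\le2\pi(X)/\eta$. For any pair $(M,W)$, each edge of $M$ lies on the paths from at most two starting v, so

$$\sum_u\eta\sum_{X,w}T_u(X,w)\le2k.$$

The vertex routes thus contribute at most $4k/\eta^2$ to $\sum_g\mathcal E_g$.

Now consider an edge $e=uv$. By symmetry, it suffices to treat the slides along $P$. Their expected numbers split as $T'+T''$, where $T'$ counts slides between stages and $T''$ counts slides made after $Q$ has been completed.

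If $P\ne Q$, exchanging $Q$ maps $(M,W)$ injectively to a pair whose first member misses $u$ and whose second misses $v$, and it leaves $P$ unchanged. The probability of $(M,W)$ is $\pi(M)\pi(W)/Z(\{u,v\})$. Lemma 3 with $R=\{v\}$ therefore gives

$$\Pr\big(P\ne Q,\text{ and some }P_i\text{ has tip }w\text{ and }M\triangle Q\triangle P_i=X\big)\le2\pi(X)/\eta.\tag{16}$$

In particular, $T''(X,w)\le2\pi(X)/\eta$.

We have $\mathbb E\sum_jh_{0j}\le1$, since $Q$ ends only once. By Lemma 4 and the Cauchy–Schwarz inequality, the expected number of stages $(0,j)$ is $O(\sqrt\Lambda/\eta)$. By symmetry, so is the expected number of stages $(i,0)$, and this bounds the expected number of slides along $P$. Hence

$$\sum_{X,w}T''(X,w)^2/\pi(X)=O(\sqrt\Lambda/\eta^2).\tag{17}$$

To bound $T'$, let $\beta$ range over the possible values of $(P_i,Q_j)$ with $i+j\ge\ell$ for which $P_i$ has tip $w$. Write $\omega(\beta)=1/(i+j+1)$, and let $h(\beta)$ be the corresponding value of $h_{ij}$. Let $\theta(\beta,X)$ be the probability that $(i,j)$ is a stage with these segments and with matching $X$. Then

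$$T'(X,w)\le\sum_\beta\omega(\beta)\,\theta(\beta,X).$$

The event defining $\theta(\beta,X)$ fixes $M$, but requires of $W$ only that it contain its edges of $\beta$. Therefore $h(\beta)\theta(\beta,X)$ is the probability of this event together with $W$ missing the tip of $Q_j$. In that case $Q=Q_j$ and $P\ne Q$. These events are disjoint for different $\beta$, and all are contained in the event in (16). By the Cauchy–Schwarz inequality,

$$T'(X,w)^2\le\frac{2\pi(X)}\eta\sum_\beta\frac{\omega(\beta)^2\,\theta(\beta,X)}{h(\beta)}.$$

Summing over $X$ and $w$ and applying Lemma 4,

$$\sum_{X,w}\frac{T'(X,w)^2}{\pi(X)}\le\frac2\eta\sum_{i\ge0}\frac{\mathbb E\sum_j1/h_{ij}}{(\max\{i,\ell\}+1)^2}=O\Big(\frac\Lambda{\eta^3\ell}\Big).\tag{18}$$

Substituting (17), (18) and the vertex contribution into (15) gives

$$K=O\Big(k\ell+\frac k\eta\sqrt{\Lambda/\ell}+k\Lambda^{1/4}\eta^{-1/2}\Big)=O(k\ell).\qquad\square$$

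The following example shows that the exponent $2/3$ cannot be replaced by anything smaller than $1/2$.

**Theorem 2.** *Let $q\ge2$ be an integer and let $\mu=3q^2+1$. For each $m\ge\mu$ there is a problem with $m$ machines and $m$ jobs such that, for $0\le\varepsilon\le1/(96\mu)$, every schedule of length at most $(1+\varepsilon)C^*_{\max}$ has at least $mq/26$ preemptions. Thus, for small $\varepsilon$ and large $m$, $\Omega(m\min\{\varepsilon^{-1/2},m^{1/2}\})$ preemptions can be necessary.*

**Proof.** We first build a bipartite graph on $\mu$ machines and $\mu$ jobs. From one machine grow $q$ paths of $2q$ edges, ending in machines $A_1,\ldots,A_q$. From one job grow $q$ paths of $2q$ edges, ending in jobs $B_1,\ldots,B_q$. Join each $A_a$ to each $B_b$ by a path of three edges, through a new job $J_{ab}$ and a new machine.

This graph has exactly $q^2$ perfect matchings, one containing each edge $A_aJ_{ab}$. Any two of them differ along at least two of the long paths, so each has at least $2q$ edges that the other lacks.

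Take $\lfloor m/\mu\rfloor$ copies of the graph, and join each remaining machine to a job of its own. Let $x$ be the average of the perfect matchings. Put $\alpha_i=2$ for the machines $A_a$, and $\alpha_i=1$ for the others. Define the rate $c_{ij}=\alpha_i+1$ if $ij$ is an edge, and $c_{ij}=1$ otherwise. Job $j$ requires work $y_j=\sum_ic_{ij}x_{ij}$, so that $p_{ij}=y_j/c_{ij}$. Using the perfect matchings equally shows that $C^*_{\max}\le1$. The total work is $\sum_i(\alpha_i+1)\le3m$.

Consider a schedule of length at most $1+\varepsilon$. Call a job *displaced* at any time in $[0,1+\varepsilon]$ when it is not being processed on an edge. The total rate of work is at most $\sum_i(\alpha_i+1)$ minus the number of displaced jobs. The total displaced time is therefore at most $3\varepsilon m$. In at least half of the copies it is at most $12\varepsilon\mu\le1/8$. Fix such a copy.

Job $J_{ab}$ requires work $2+1/q^2$, and has rate 3 on $A_a$ and at most 2 elsewhere. It must therefore spend time at least $1/q^2-2\varepsilon\ge1/(2q^2)$ on $A_a$.

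The $q^2$ jobs on the paths ending in $A_1,\ldots,A_q$ have only $q^2+1$ neighbours. If $\kappa$ of the edges $A_aJ_{ab}$ are in use, then at least $\kappa-1$ jobs are displaced. So whenever some job of the copy is displaced, $\kappa$ is at most twice the number displaced. At such times these edges receive total time at most $1/4$, which is enough for at most $q^2/2$ of them.

At all other times the schedule uses a perfect matching of the copy. Hence at least $q^2/2$ different perfect matchings occur. In order of first appearance, the first uses $\mu$ pieces and each later one requires at least $2q$ more. The copy therefore has at least $2q(q^2/2-1)\ge q^3/2$ preemptions. There are at least $m/(4\mu)$ such copies, and $\mu\le13q^2/4$, which gives the result. □

## 5. Concluding remarks

For every fixed $\varepsilon$, a number of preemptions linear in $m$ is enough to come within $1+\varepsilon$ of the preemptive optimum, and the number per machine grows more slowly than $1/\varepsilon$. We have not determined the exact rate. Theorems 1 and 2 place the exponent between $1/2$ and $2/3$ when $m\ge1/\varepsilon$. For $\varepsilon$ below about $m^{-3/2}$, the $O(m^2)$ bound of [12] is smaller than that of Theorem 1.

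The gap can be traced to Lemma 4. If the quantities $h_{ij}$ were always of order at least $\eta$, the calculation in (18) would give the exponent $1/2$, apart from a logarithmic factor. Each vertex is missed with probability $\eta$, but we cannot show that this persists after conditioning on a long path.

Theorem 1 bounds the total number of preemptions, not the number for each job. Release dates and precedence constraints are not covered. Although the running time is polynomial, the repeated sampling makes the heuristic mainly of theoretical interest. The proof of Lemma 2 uses only the identity (8), so the steering procedure may be useful in other problems where averages must be met by a sequence of configurations that changes slowly.
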